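\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hilb}{\mathcal{H}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\body}[1]{[\![#1]\!]}
\newcommand{\End}{\operatorname{End}}
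\newcommand{\Sym}{\operatorname{Sym}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{On small-time approximate controllability of quantum particles by shaking a rigid box}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum particle in a rigid box $\Omega\subset\R^d$ with Dirichlet walls. The only control is the position of the box, whose speed is unconstrained. We prove that, if $\Omega$ is any bounded connected open set of class $\mathrm C^2$, then for every $T>0$ the propagators of smooth motions of duration $T$ are strongly dense in the unitary group. A bounded convex box has this property if and only if it is not a Cartesian product. For $N$ particles of equal mass and charge with Coulomb repulsion in a $\mathrm C^2$ box in $\R^3$, translations of the box approximate, in any time, every unitary operator that commutes with the permutations of the particles. The proof uses fast shaking to create smaller virtual boxes through the quantum Zeno effect.
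\end{abstract}

\section{Introduction}

A basic question in quantum control is how much of an infinite-dimensional system can be steered with a few classical parameters. Bounded control operators never give exact controllability on the whole unit sphere~\cite{BMS}, so one usually asks for approximate controllability. In large time it follows from non-resonance and coupling conditions on the eigenstates~\cite{CMSB,BCCS}. Such conditions can be established for generic domains~\cite{PS}, but they are hard to check in a given one.

Controllability in arbitrarily small time is more recent. Beauchard and Pozzoli proved it on Euclidean spaces and tori for suitably designed families of control potentials~\cite{BP1,BP2}. There are now extensions to other manifolds without boundary~\cite{Par} and exact results on the circle~\cite{BDR,Ner}. For the simplest control, a spatially uniform field, the result of~\cite{BCT} is negative: a particle in a smooth potential on $\R^d$ with bounded derivatives of order two and higher cannot be controlled in small time.

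One can also act on a confined particle through the walls of its container. For an interval, exact results near or between eigenstates are known for rigid translations~\cite{Rou,B05,BC} and for a variable length~\cite{B08}. Radial states in a disc of variable radius are treated in~\cite{Moy}. Balmaseda, Lonigro and P\'erez-Pardo~\cite{BLP}, whose work is our starting point, proved global approximate controllability in large time for an interval that is dilated and translated, with controls that may jump. Their method requires the length to vary, because a pure translation does not remove the resonances, and they propose the extension to higher dimensions as a further problem. For $d\geq2$, Duca, Joly and Turaev~\cite{DJT} proved approximate controllability between any two states in any $\mathrm C^2$ domain or curved polyhedron. Their control is the whole shape of the domain, which is slowly deformed into a dumbbell and back, and the time is large.

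In this article we show that, for a smooth box, neither a deformation nor a long time is needed. Translations of the rigid box approximate every unitary operator, in every prescribed time, for every bounded connected $\mathrm C^2$ domain. For bounded convex boxes of any regularity there is exactly one obstruction, namely being a Cartesian product; see Theorem~\ref{thm:main}. Thus a disc and a triangle are controllable, while a rectangle and a right circular cylinder are not. The positive result carries over to a fixed box with a bounded potential and a uniform electric field (Corollary~\ref{cor:dipole}), so hard walls remove the obstruction of~\cite{BCT}. In a three-dimensional $\mathrm C^2$ box it also extends to any number of particles with Coulomb repulsion, where the only selection rule is permutation symmetry (Theorem~\ref{thm:coulomb}). No genericity or spectral assumption is made. On the other hand, we give no bound on the speed of the box.

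The main new observation is that a rigid box, shaken fast enough, imitates smaller boxes which can be moved and shrunk at will. We combine it with several known ideas. Frequent position measurements produce Dirichlet walls~\cite{FPSS,EI}, including moving ones~\cite[Appendix~A]{DM}. A uniformly contracting box can be reduced to a fixed one~\cite{DR}, and spatial scaling was used to shorten control times in~\cite{BP1}. For non-convex boxes we adapt the strategy of collecting a swarm with a global input by merging its members in pairs~\cite{Mah}, together with a Lyapunov function from the theory of reflected diffusions~\cite{LS}. Finally, it is known in finite dimension that adding an interaction to the one-body operations typically gives universality~\cite{OZ}; we prove the version that we need.

The article is organized as follows. Section~\ref{sec:main} describes the system and states the results. Section~\ref{sec:exist} treats existence and stability of the dynamics and introduces the semigroups used in the proofs. These are given in Section~\ref{sec:proof}, and Section~\ref{sec:concl} lists some open questions.

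\section{Preliminaries and main results}\label{sec:main}

Scalar products are antilinear in the first argument, and $S^\dag$ is the adjoint of $S$. For an operator on an $L^2$ space we put $\overline S\Psi=\overline{S\overline\Psi}$ and $S^\tp=\overline S^\dag$. Weak and strong limits of operators refer to the usual operator topologies. The open ball of centre $x$ and radius $r$ is $B(x,r)$.

\subsection{Dynamics of particles in a rigid moving box}

\begin{hypothesis}\label{hyp}
The set $\Omega\subset\R^d$ is nonempty, open, bounded and connected, and one of the following holds:
\begin{itemize}
\item[(A)] $d\geq1$, $N=1$, $V=0$, and $\Omega$ is convex or of class $\mathrm C^2$;
\item[(B)] $d=3$, $N\geq2$, $V=\kappa\sum_{i<j}|x_i-x_j|^{-1}$ with $\kappa>0$, and $\Omega$ is of class $\mathrm C^2$.
\end{itemize}
\end{hypothesis}

We assume this throughout. Let $\hilb=L^2(\R^{dN})$. For an open set $A\subset\R^d$, let $\hilb_A=L^2(A^N)\subset\hilb$ and let $P_A$ be the orthogonal projection onto it. Bounded operators on a closed subspace are extended by zero on its orthogonal complement. Let $H^0_A$ be the nonnegative Dirichlet Laplacian of $A^N$. Hardy's inequality gives
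\begin{equation}\label{eq:hardy}
\|V\Psi\|\leq c\|\nabla\Psi\|,\qquad \Psi\in\mathrm H^1(\R^{dN}).
\end{equation}
Hence $H_A=H_A^0+V$ is nonnegative and self-adjoint on $\dom(H_A^0)$. We also write
\[
\mathsf x=\sum_jx_j,\qquad \mathsf p=-\ii\sum_j\nabla_j,\qquad \tau_a=\e^{-\ii a\cdot\mathsf p},\qquad (D_\lambda\Psi)(x)=\lambda^{-dN/2}\Psi(x/\lambda).
\]
Thus $\tau_a$ translates all particles by $a\in\R^d$.

A \emph{motion} of duration $T$ is a continuous path $q:[0,T]\to\R^d$ that is smooth on each of finitely many closed intervals covering $[0,T]$. It is a \emph{loop} if $q(0)=q(T)=0$. The control system is
\[
(\Sigma)\qquad \ii\dot\Phi(t)=H_{\Omega+q(t)}\Phi(t).
\]
As in~\cite{DM,BLP}, it is defined through the substitution $\Phi=\tau_{q(t)}\Psi$, which gives an equation in the fixed space $\hilb_\Omega$:
\[
(\tilde\Sigma)\qquad \ii\dot\Psi(t)=\bigl(H_\Omega-\dot q(t)\cdot\mathsf p\bigr)\Psi(t).
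\]
We denote by $\tilde U_q$ the propagator of $(\tilde\Sigma)$ from $0$ to $T$, and by $U_q=\tau_{q(T)}\tilde U_q\tau_{-q(0)}$ that of $(\Sigma)$. They coincide for loops. We shall often use the identity
\begin{equation}\label{eq:gauge}
H_A-v\cdot\mathsf p=\e^{\ii v\cdot\mathsf x/2}\bigl(H_A-\tfrac14N|v|^2\bigr)\e^{-\ii v\cdot\mathsf x/2},\qquad v\in\R^d.
\end{equation}

\subsection{Approximate controllability by translations}

An operator is called \emph{invariant} if it commutes with the permutations of $x_1,\dots,x_N$. Every $U_q$ is invariant, and for $N=1$ the condition is empty.

\begin{definition}
The system $(\Sigma)$ is \emph{universal in time $T$} if the following holds. Let $q_1\in\R^d$, let $U:\hilb_\Omega\to\hilb_{\Omega+q_1}$ be an invariant unitary operator, and let $\Phi_1,\dots,\Phi_m\in\hilb_\Omega$ and $\epsilon>0$. Then there is $q\in\mathrm C^\infty([0,T];\R^d)$, equal to $0$ near $t=0$ and to $q_1$ near $t=T$, such that
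\[
\|U_q\Phi_l-U\Phi_l\|<\epsilon,\qquad l=1,\dots,m.
\]
\end{definition}

For $N=1$ this includes global approximate controllability in time $T$, with prescribed phase and prescribed final position of the box.

We say that $\Omega$ is a \emph{product} if $\Omega=\Omega_1\times\Omega_2$ with respect to some orthogonal decomposition $\R^d=M\oplus M^\perp$ with $0<\dim M<d$.

\begin{theorem}\label{thm:main}
Consider one particle in a bounded connected open set $\Omega\subset\R^d$ that is convex or of class $\mathrm C^2$.
\begin{itemize}
\item[(i)] If $\Omega$ is of class $\mathrm C^2$, or is convex and not a product, then $(\Sigma)$ is universal in every time $T>0$.
\item[(ii)] If $\Omega$ is a product, there are unit vectors $\Phi_0,\Phi_1\in\hilb_\Omega$ such that $\|U_q\Phi_0-\Phi_1\|$ is bounded away from zero over all loops of all durations.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:dipole}
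Let $\Omega$ be as in Theorem~\ref{thm:main}(i), $V_0\in L^\infty(\Omega;\R)$ and $T>0$. Consider
\[
\ii\partial_t\psi=\bigl(-\Delta+V_0(x)+u(t)\cdot x\bigr)\psi,\qquad\psi|_{\partial\Omega}=0,\qquad u\in\mathrm C_c^\infty((0,T);\R^d).
\]
Its propagators at time $T$, multiplied by constant phases, are strongly dense in the unitary group of $L^2(\Omega)$.
\end{corollary}

\begin{theorem}\label{thm:coulomb}
Consider $N\geq2$ particles with Coulomb repulsion in a bounded connected open set $\Omega\subset\R^3$ of class $\mathrm C^2$, as in Hypothesis~\ref{hyp}(B). Then $(\Sigma)$ is universal in every time $T>0$.
\end{theorem}

\begin{remark}
A unitary operator on the bosonic or fermionic subspace becomes an invariant unitary operator when it is extended by the identity. Hence any two normalized states with the same statistics can be approximately connected in any time. The singularity of $V$ is essential here. With a bounded interaction, every $\tilde U_q$ would lie within $T\|V\|_\infty$ of a tensor power.
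\end{remark}

The proof has five steps.
\begin{itemize}
\item[(a)] Fast shaking produces virtual boxes homothetic to a fixed convex set $K\subset\Omega$. Shrinking them reduces the control of states supported in $K$ to a problem at a small scale, where there is no constraint on time.
\item[(b)] At that scale the virtual walls act as flat mirrors. Unless $K$ is a product, they generate all one-body operations.
\item[(c)] The Coulomb interaction then generates all invariant operations.
\item[(d)] In a $\mathrm C^2$ box, any finite family of states can be gathered into $K$ in a short time.
\item[(e)] The gathering is undone by time reversal.
\end{itemize}

\section{Existence of solutions and stability}\label{sec:exist}

We use Kato's theorem~\cite{Kato} in the following form. Suppose that self-adjoint operators $H(t)$ have a common domain $\dom$, and that $t\mapsto H(t)\Psi$ is $\mathrm C^1$ for all $\Psi\in\dom$. Then they generate a unique unitary propagator, and solutions with data in $\dom$ are $\mathrm C^1$ in the Hilbert space and continuous in the graph norm. Since $\mathsf p$ is infinitesimally $H_\Omega$-bounded, this applies to $(\tilde\Sigma)$ on each smooth piece of a motion.

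\begin{lemma}\label{lem:stab}
Let $q$ be a motion of duration $T$.
\begin{itemize}
\item[(a)] If $\Psi(\cdot)$ is piecewise $\mathrm C^1$ in $\hilb_\Omega$ and continuous in $\dom(H_\Omega)$, then
\[
\|\tilde U_q\Psi(0)-\Psi(T)\|\leq\int_0^T\|\ii\dot\Psi-(H_\Omega-\dot q\cdot\mathsf p)\Psi\|\,\dd t.
\]
\item[(b)] If $q_n$ are motions with $\dot q_n\to\dot q$ in $L^1(0,T)$, then $\tilde U_{q_n}\to\tilde U_q$ strongly.
\item[(c)] The propagator of $(\tilde\Sigma)$ for the reversed motion $q(T-\cdot)$ is $\tilde U_q^\tp$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Duhamel's formula. For (b), apply (a) to $q_n$ and to a solution associated with $q$ that starts in $\dom(H_\Omega)$. The error is at most $\|\dot q_n-\dot q\|_{L^1}\sup_t\|\mathsf p\Psi(t)\|$. For (c), note that $\overline{\Psi(T-t)}$ solves the equation for the reversed motion whenever $\Psi$ solves it for $q$.
\end{proof}

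Our limits will send part of the wave function to infinite energy, so they are weak limits and need not be unitary. Recall that the contractions of a separable Hilbert space form a compact metrizable set in the weak topology, on which multiplication is separately continuous.

\begin{definition}
For $t\geq0$, let $\cS_t$ be the set of weak limits of sequences $U_{q_n}$, where the $q_n$ are loops whose durations satisfy $\limsup T_n\leq t$.
\end{definition}

Each $\cS_t$ is weakly compact. Separate continuity and Lemma~\ref{lem:stab}(c) give
\[
\cS_s\cS_t\subset\cS_{s+t},\qquad\cS_t=\bigcap_{s>t}\cS_s,\qquad\cS_t^\tp=\cS_t.
\]

We need two more facts. The first is \emph{recurrence}. If $H$ has compact resolvent, then $t\mapsto\e^{-\ii tH}\Psi$ is almost periodic. The times at which finitely many given vectors all return to within $\epsilon$ of themselves therefore have bounded gaps. In particular, each $\e^{\ii tH}$ is a strong limit of operators $\e^{-\ii t_nH}$ with $t_n\to+\infty$. The second is the Zeno product formula, in its almost-everywhere form.

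\begin{theorem}[{\cite[Corollary 2.3]{EI}}]\label{thm:zeno}
Let $H\geq0$ be self-adjoint on a separable Hilbert space, and let $P$ be an orthogonal projection such that $H_P=(H^{1/2}P)^\dag(H^{1/2}P)$ is densely defined. Then, along a subsequence, $(P\e^{-\ii tH/n}P)^n\to\e^{-\ii tH_P}P$ strongly for almost every $t$.
\end{theorem}

\section{Proving controllability by shaking}\label{sec:proof}

Place the origin in $\Omega$. We fix a bounded open convex set $K$ with $0\in K\subset\Omega$ as follows.
\begin{itemize}
\item If $\Omega$ is of class $\mathrm C^2$, let $\Omega_\rho=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\rho\}$. Choose $\rho_0>0$ so small that $0\in\Omega_{\rho_0}$, that $\Omega_\rho$ is connected for $\rho\leq\rho_0$, and that every boundary point is touched by a ball of radius $\rho_0$ contained in $\Omega$. Set $K=B(0,\rho_0/2)$.
\item Otherwise $\Omega$ is convex, and we set $K=\Omega$.
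\end{itemize}
A \emph{cell} is a set $L=a+\lambda K$ with $a\in\R^d$ and $\lambda>0$. We write $Z_L(t)=\e^{-\ii tH_L}P_L$. By scaling,
\begin{equation}\label{eq:scale}
Z_{a+\lambda K}(t)=\tau_aD_\lambda\,\e^{-\ii t\lambda^{-2}(H_K^0+\lambda V)}P_K\,D_\lambda^{-1}\tau_{-a}.
\end{equation}

\subsection{Step one: virtual boxes}

\begin{lemma}\label{lem:geom}
Let $L\subset K$ be a cell. Let $\Gamma$ be the set of endpoints of polygonal paths starting at $0$ along which $L\subset\Omega+q$. For every $x\notin\overline L$ there is $q\in\Gamma$ with $x\notin\overline\Omega+q$.
\end{lemma}
\begin{proof}
Suppose first that $K=\Omega$, so that $L=a+\lambda\Omega$ with $\lambda\leq1$. The set $\{q:L-q\subset\Omega\}$ is convex, and hence equals $\Gamma$. Choose a unit vector $\nu$ with $\nu\cdot x>\sup_{z\in L}\nu\cdot z$, and a point $y\in\overline\Omega$ maximizing $\nu\cdot y$. For $q=a-(1-\lambda)y$ we have $L-q=\lambda\Omega+(1-\lambda)y\subset\Omega$ and $\nu\cdot(x-q)>\nu\cdot y$.

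In the $\mathrm C^2$ case, $L=B(a,\rho)$ with $\rho<\rho_0$ and $a\in\Omega_\rho$. Take $\nu=(x-a)/|x-a|$, take $y$ as above, and let $\rho<\rho'<\min\{\rho_0,|x-a|\}$. Then $a'=y-\rho'\nu$ lies in the connected open set $\Omega_\rho$, so $q=a-a'\in\Gamma$. Moreover $x-q=y+(|x-a|-\rho')\nu\notin\overline\Omega$.
\end{proof}

A \emph{sweep} from $q$ to $q+b$ is a weak limit point, as $t\to0$, of the propagators of $(\Sigma)$ for the uniform motion from $q$ to $q+b$ in time $t$. It is a contraction from $\hilb_{\Omega+q}$ to $\hilb_{\Omega+q+b}$. A product of sweeps along a closed polygon based at $0$ belongs to $\cS_0$.

\begin{lemma}\label{lem:sweep}
Let $S$ be a sweep from $q$ to $q+b$.
\begin{itemize}
\item[(a)] If $L\subset\Omega+q+sb$ for all $s\in[0,1]$, then $S$ is the identity on $\hilb_L$.
\item[(b)] Let $\Psi\in\hilb_{\Omega+q}$. If every sweep from $q$ to $q+sb$, $0<s\leq1$, preserves the norm of $\Psi$, then $|S\Psi|=|\Psi|$ almost everywhere.
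\end{itemize}
\end{lemma}
\begin{proof}
Let $U_t(s)$ be the propagator of $(\Sigma)$ for the motion with velocity $b/t$, started at $q$ and stopped at time $st$.

(a) For $\Phi\in\mathrm C_c^\infty(L^N)$, apply Lemma~\ref{lem:stab}(a) to the translates $\tau_{-q-sb}\Phi$. This gives $\|U_t(1)\Phi-\Phi\|\leq t\|(-\Delta+V)\Phi\|$.

(b) Take $\Phi\in\dom(H_{\Omega+q})$ and put $\Phi_t(s)=U_t(s)\Phi$. By~\eqref{eq:gauge}, conservation of energy and $V\geq0$,
\begin{equation}\label{eq:grad}
\limsup_{t\to0}\,\sup_s\,t\|\nabla\Phi_t(s)\|\leq\sqrt N|b|\,\|\Phi\|.
\end{equation}
For fixed $s$, the functions $t\nabla\Phi_t(s)$ are thus bounded in $L^2$. They tend to zero as distributions, so they tend to zero weakly. For real $f\in\mathrm C_c^\infty(\R^{dN})$, the continuity equation reads
\begin{equation}\label{eq:cont}
\langle\Phi_t(1),f\Phi_t(1)\rangle-\langle\Phi,f\Phi\rangle=2\Im\int_0^1\bigl\langle\Phi_t(s)\nabla f,\,t\nabla\Phi_t(s)\bigr\rangle\,\dd s.
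\end{equation}
By hypothesis, every weak limit point of $U_t(s)\Psi$ has norm $\|\Psi\|$, and is therefore a strong limit point. Hence
\[
\bigl\langle(U_t(s)\Psi)\nabla f,\,t\nabla\Phi_t(s)\bigr\rangle\to0\qquad\text{for each }s.
\]
By~\eqref{eq:grad} and dominated convergence, the upper limit of the modulus of~\eqref{eq:cont} is at most $2\sqrt N|b|\,\|\nabla f\|_\infty\|\Phi\|\,\|\Phi-\Psi\|$. Along the sequence defining $S$ we have $U_t(1)\Psi\to S\Psi$ in norm. Letting $\Phi\to\Psi$, we obtain $\langle S\Psi,fS\Psi\rangle=\langle\Psi,f\Psi\rangle$ for all $f$.
\end{proof}

\begin{proposition}\label{prop:virtual}
For every cell $L\subset K$ and every $t\geq0$ we have $Z_L(t)\in\cS_t$.
\end{proposition}
\begin{proof}
We first show that $P_L\in\cS_0$. The elements of $\cS_0$ that are the identity on $\hilb_L$ form a nonempty weakly compact semigroup $\mathcal Q$. Let $(e_n)$ be an orthonormal basis of $\hilb_\Omega$, and let $S_0\in\mathcal Q$ minimize the weakly lower semicontinuous function $S\mapsto\sum_n2^{-n}\|Se_n\|^2$. Fix $n$ and put $\Psi=S_0e_n$. Since $\mathcal QS_0\subset\mathcal Q$, minimality gives $\|S\Psi\|=\|\Psi\|$ for all $S\in\mathcal Q$.

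Consider a product of sweeps along a polygonal path as in Lemma~\ref{lem:geom}. By Lemma~\ref{lem:sweep}(a), sweeping back along the path completes it to an element of $\mathcal Q$. Every such product therefore preserves the norm of $\Psi$. Applying Lemma~\ref{lem:sweep}(b) to one segment after another, we see that it also preserves $|\Psi|$. Hence $\Psi\in\hilb_{\Omega+q}$ for all $q\in\Gamma$.

By Lemma~\ref{lem:geom}, countably many of the open sets $\R^d\setminus(\overline\Omega+q)$, $q\in\Gamma$, cover $\R^d\setminus\overline L$. It follows that $\Psi\in\hilb_L$. Thus the contraction $S_0$ is an idempotent with range $\hilb_L$, which forces $S_0=P_L$.

Consequently $(P_L\e^{-\ii tH_\Omega/n}P_L)^n\in\cS_t$. Since $L^N$ is convex, $\mathrm H_0^1(\Omega^N)\cap\hilb_L=\mathrm H_0^1(L^N)$. The operator $H_P$ of Theorem~\ref{thm:zeno} is therefore $H_L\oplus0$, and $Z_L(t)\in\cS_t$ for almost every $t>0$. Strong continuity extends this to all $t$.
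\end{proof}

Next we let the cells move.

\begin{lemma}\label{lem:moving}
Let $L(t)=a(t)+\lambda(t)K$, $t\in[0,T]$, with $a$ and $\lambda>0$ continuous. Let $\Phi\in\mathrm C^1([0,T];\hilb)$ satisfy $\Phi(t)\in\dom(H_{L(t)})$ and $\ii\dot\Phi=H_{L(t)}\Phi$. Then, with $h=T/n$,
\[
Z_{L((n-1)h)}(h)\cdots Z_{L(h)}(h)Z_{L(0)}(h)\,\Phi(0)\longrightarrow\Phi(T)\qquad(n\to\infty).
\]
\end{lemma}
\begin{proof}
We have
\[
Z_{L(t)}(h)\Phi(t)-\Phi(t+h)=\int_0^h\bigl(Z_{L(t)}(s)\dot\Phi(t)-\dot\Phi(t+s)\bigr)\,\dd s.
\]
By~\eqref{eq:scale} the integrand is jointly continuous in $(s,t)$, and it vanishes at $s=0$. The left side is therefore $o(h)$ uniformly in $t$. Since all factors are contractions, the total error is at most $n\,o(h)$.
\end{proof}

\begin{definition}
Let $\cT^0$ be the set of operators $S$ on $\hilb$ for which there are $t_\lambda\to0$ and $S_\lambda\in\cS_{t_\lambda}$ such that $D_\lambda^{-1}S_\lambda D_\lambda\to S$ strongly as $\lambda\to0$. Let $\cT$ be its weak closure.
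\end{definition}

Both $\cT^0$ and $\cT$ are semigroups of contractions. They describe what can be done to states of very small spatial extent.

\begin{proposition}\label{prop:shrink}
If $\cT$ contains every invariant contraction of $\hilb$, then $\cS_0$ contains every invariant contraction of $\hilb_K$.
\end{proposition}
\begin{proof}
Fix $\delta>0$ and let $\lambda(t)=1-t/\delta$ for $0\leq t<\delta$. Let $\Psi$ solve
\[
\ii\dot\Psi=\lambda^{-2}(H_K^0+\lambda V)\Psi,\qquad\Psi(0)\in\dom(H_K).
\]
Since $\ddot\lambda=0$, a direct computation shows that
\[
\Phi(t)=D_{\lambda(t)}\bigl(\e^{\ii\lambda\dot\lambda|x|^2/4}\Psi(t)\bigr)
\]
solves $\ii\dot\Phi=H_{\lambda(t)K}\Phi$. It is $\mathrm C^1$ in $\hilb$, because $\Psi$ is $\mathrm C^1$ in $\hilb$, is continuous in $\mathrm H^1(\R^{dN})$ and has bounded support. The map $\Phi(0)\mapsto\Phi(t)$ extends to an invariant unitary operator $R_\lambda:\hilb_K\to\hilb_{\lambda K}$, where $\lambda=\lambda(t)$. By Proposition~\ref{prop:virtual} and Lemma~\ref{lem:moving}, $R_\lambda\in\cS_\delta$.

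The energy $\langle\Psi,(H_K^0+\lambda V)\Psi\rangle$ has derivative $\dot\lambda\langle\Psi,V\Psi\rangle\leq0$. Thus $D_\lambda^{-1}R_\lambda\Phi(0)$ stays bounded in $\mathrm H_0^1(K^N)$. Rellich's theorem and a diagonal argument give $\lambda_n\to0$ such that $D_{\lambda_n}^{-1}R_{\lambda_n}$ converges strongly to an invariant isometry $R$ of $\hilb_K$.

For $S\in\cT^0$, the operators $R_{\lambda_n}^\tp S_{\lambda_n}R_{\lambda_n}\in\cS_{2\delta+t_{\lambda_n}}$ converge weakly to $R^\tp SR$. Taking the weak closure, we get $R^\tp\cT R\subset\cS_{2\delta}$. Given an invariant contraction $C$ of $\hilb_K$, choose $S=\overline RCR^\dag\in\cT$. Since $R^\dag R=R^\tp\overline R=P_K$, we find $C=R^\tp SR\in\cS_{2\delta}$. Finally, $\delta$ was arbitrary.
\end{proof}

\subsection{Step two: one-body operations at a small scale}

Let $\mathfrak h=L^2(\R^d)$ and $p=-\ii\nabla$. Let $\Delta_A\leq0$ be the one-particle Dirichlet Laplacian of $A$, and let $1_A$ be multiplication by the characteristic function of $A$.

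\begin{proposition}\label{prop:onebody}
If $K$ is not a product, then $C^{\otimes N}\in\cT$ for every contraction $C$ of $\mathfrak h$.
\end{proposition}
\begin{proof}
The contractions $C$ with $C^{\otimes N}\in\cT$ form a weakly closed semigroup $\cT_1$. Let $L$ be any cell and $t\geq0$. For small $\lambda$ we have $\lambda L\subset K$, and
\[
D_\lambda^{-1}Z_{\lambda L}(\lambda^2t)D_\lambda=\e^{-\ii t(H_L^0+\lambda V)}P_L\longrightarrow(\e^{\ii t\Delta_L}1_L)^{\otimes N}
\]
strongly. By Proposition~\ref{prop:virtual}, $\e^{\ii t\Delta_L}1_L\in\cT_1$. The rest of the proof concerns one free particle.

\smallskip\emph{Moving mirrors.} Put
\[
G_A^v(t)=\e^{-\ii t(-\Delta_A-v\cdot p)}1_A=\e^{\ii t|v|^2/4}\,\e^{\ii v\cdot x/2}\,\e^{\ii t\Delta_A}1_A\,\e^{-\ii v\cdot x/2}.
\]
Lemma~\ref{lem:moving}, applied to one particle in the cells $L+tv$, shows that $\tau_{tv}G_L^v(t)\in\cT_1$ for $t\geq0$. Take $v=a/t$ and let $t\to\infty$ along recurrence times of $\Delta_L$. This gives $\tau_a1_L\in\cT_1$. Letting $L$ increase to $\R^d$, we get $\tau_a\in\cT_1$ for all $a$. Hence $G_L^v(t)\in\cT_1$ for $t\geq0$, and by recurrence for all $t\in\R$.

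If open sets $A_n$ increase to $A$, then $G_{A_n}^v(t)\to G_A^v(t)$ strongly. Indeed, $(1-\Delta_{A_n})^{-1}1_{A_n}\psi$ is the orthogonal projection in $\mathrm H^1_0(A)$ of $(1-\Delta_A)^{-1}1_A\psi$ onto $\mathrm H_0^1(A_n)$. So the resolvents converge strongly, and with them the groups.

Call a point $y\in\partial K$ \emph{regular} if $K$ has a unique supporting hyperplane there. Let $\mathcal N$ be the set of outer unit normals at regular points. If $y$ is regular with normal $\nu$, the cells $n(K-y)$ increase to the half-space $\Pi=\{\nu\cdot x<0\}$. We conclude that $\cT_1$ contains $\e^{\ii t\Delta}$ and $G_\Pi^v(t)$, for all $t\in\R$, $v\in\R^d$ and $\nu\in\mathcal N$.

\smallskip\emph{Phases.} Fix $\nu\in\mathcal N$ and write $x=(z,x')$ with $z=\nu\cdot x$. For $s,k>0$ let $G_k=G_\Pi^{-2k\nu}(s/2k)$. Both $G_k$ and $G_k^\dag$ belong to $\cT_1$. For $\psi\in L^2(\Pi)$, odd reflection and Galilean invariance give
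\[
(G_k\psi)(z,x')=1_\Pi\bigl[\psi(z-s,x')-\e^{-2\ii kz}\psi(-z-s,x')\bigr]+o(1)
\]
in $\mathfrak h$ as $k\to\infty$. If $\psi$ is supported in $\{z<-s\}$, only the first term is present. If it is supported in $\{-s<z<0\}$, only the second is. Up to $o(1)$, the operator $\e^{\ii\theta\Delta/4k^2}$ fixes the first term and multiplies the second by $\e^{-\ii\theta}$. Therefore
\[
G_k^\dag\,\e^{\ii\theta\Delta/4k^2}G_k\longrightarrow1_{\{z<-s\}}+\e^{-\ii\theta}1_{\{-s<z<0\}}
\]
strongly. Conjugating by $\tau_{(b+s)\nu}$ and letting $s\to\infty$, we obtain
\begin{equation}\label{eq:phase}
\exp\bigl(-\ii\theta1_{\{\nu\cdot x>b\}}\bigr)\in\cT_1,\qquad\theta,b\in\R,\quad\nu\in\mathcal N.
\end{equation}

\smallskip\emph{Weyl operators.} Let $\mathfrak a$ be the set of bounded self-adjoint $X$ such that $\e^{\ii\theta X}\in\cT_1$ for all real $\theta$. By the Lie product and commutator formulas, $\mathfrak a$ is a real vector space closed under $\ii[\cdot,\cdot]$. It is also closed under bounded strong limits and under conjugation by $\e^{\ii t\Delta}$. For $\zeta=(\xi,\eta)\in\R^d\times\R^d$ let $W(\zeta)=\e^{\ii(\xi\cdot x+\eta\cdot p)}$, and consider the closed set
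\[
\mathcal Z=\{\zeta:W(\zeta)\in\mathfrak a+\ii\mathfrak a\}.
\]
By~\eqref{eq:phase} and approximation with step functions, $(r\nu,0)\in\mathcal Z$ for $r\in\R$ and $\nu\in\mathcal N$. Conjugation by the free evolution gives $(r\nu,2tr\nu)\in\mathcal Z$ for all $t$, whence $\R\nu\times\R\nu\subset\mathcal Z$.

Let $M\neq\{0\}$ be a subspace of maximal dimension with $M\times M\subset\mathcal Z$. The commutator $[W(\zeta),W(\zeta')]$ is a nonzero multiple of $W(\zeta+\zeta')$ whenever $\xi\cdot\eta'-\eta\cdot\xi'\notin2\pi\mathbb Z$. If $\nu\in\mathcal N$ is not orthogonal to $M$, this condition holds for a dense set of pairs $\zeta\in M\times M$, $\zeta'\in\R\nu\times\R\nu$. Then $(M+\R\nu)\times(M+\R\nu)\subset\mathcal Z$, so $\nu\in M$. We have shown that $\mathcal N\subset M\cup M^\perp$.

A convex body is the intersection of its supporting half-spaces at regular points~\cite[Section 2.2]{Sch}. Hence $K$ would be a product if $M\neq\R^d$. It follows that $\mathcal Z=\R^d\times\R^d$.

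The Weyl operators span an irreducible $*$-algebra. By Kaplansky's density theorem, $\mathfrak a$ contains every bounded self-adjoint operator. So $\cT_1$ contains the unitary group of $\mathfrak h$, which is weakly dense in the set of contractions.
\end{proof}

A ball is not a product, so the proposition applies whenever $\Omega$ is of class $\mathrm C^2$.

\subsection{Step three: the Coulomb interaction}

This step is needed only for Theorem~\ref{thm:coulomb}. We assume Hypothesis~\ref{hyp}(B), so $K$ is a ball in $\R^3$. Let $\Pi_E$ be the eigenprojections of $H_K^0$, and let $V_{\rm av}=\bigoplus_E\Pi_EV\Pi_E$ be the time average of $V$ under $\e^{-\ii tH_K^0}$.

\begin{lemma}\label{lem:average}
For every $s>0$ we have $\e^{-\ii sV_{\rm av}}P_K\in\cT$.
\end{lemma}
\begin{proof}
The space $\hilb_K$ has an orthonormal basis of vectors $\Psi$ with $H_K^0\Psi=E\Psi$ and $V_{\rm av}\Psi=E'\Psi$. For each of them, $(H_K^0-E)\Psi'=(E'-V)\Psi$ has a solution $\Psi'\in\dom(H_K^0)$, and
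\[
(H_K^0+\lambda V-E-\lambda E')(\Psi+\lambda\Psi')=\lambda^2(V-E')\Psi'.
\]
Hence $\e^{-\ii t(H_K^0+\lambda V)}\Psi=\e^{-\ii t(E+\lambda E')}\Psi+O(\lambda+\lambda^2t)$.

Since recurrence times have bounded gaps, we can choose $\theta_\lambda>0$ such that $\lambda\theta_\lambda\to s$ and $\e^{-\ii\theta_\lambda H_K^0}\to1$ strongly as $\lambda\to0$. Then $\lambda^2\theta_\lambda\to0$, and $D_\lambda^{-1}Z_{\lambda K}(\lambda^2\theta_\lambda)D_\lambda\to\e^{-\ii sV_{\rm av}}P_K$ strongly.
\end{proof}

\begin{proposition}\label{prop:many}
Under Hypothesis~\ref{hyp}(B), $\cT$ contains every invariant contraction of $\hilb$.
\end{proposition}
\begin{proof}
Let $F\subset\mathfrak h$ be finite-dimensional. The unitary operators on $F^{\otimes N}$ that belong to $\cT$ form a nonempty closed subsemigroup of a compact Lie group, and hence a Lie subgroup. Let $\g_F\subset\End(F^{\otimes N})$ be its complexified Lie algebra.

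If $j:F\to F'$ is an isometry, then $J=j^{\otimes N}$ and $J^\dag$ belong to $\cT$ by Proposition~\ref{prop:onebody}. Since $(J^\dag\e^{\ii X/n}J)^n\to\e^{\ii J^\dag XJ}$ on $F^{\otimes N}$, we get
\begin{equation}\label{eq:compress}
J^\dag\g_{F'}J\subset\g_F.
\end{equation}
For $1\leq k\leq N$ and $w\in\End(F^{\otimes k})$ put $\body w=\sum w_{i_1\dots i_k}$. The sum runs over all ordered $k$-tuples of distinct particles, and $w_{i_1\dots i_k}$ acts on the indicated factors. We prove by induction on $k$ that $\body w\in\g_F$ for all $F$ and $w$. The case $k=1$ follows from Proposition~\ref{prop:onebody}.

\smallskip\emph{The case $k=2$.} Let $\mathcal E$ be the five-dimensional space spanned by eigenfunctions $\varrho(r)Y_{2m}$, $|m|\leq2$, of $\Delta_K$, where the $Y_{2m}$ are spherical harmonics and $\varrho$ is real and normalized. Let $F'\supset\mathcal E$ be any finite sum of eigenspaces of $\Delta_K$.

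The space $F'^{\otimes N}$ lies in a finite-dimensional subspace that $V_{\rm av}$ leaves invariant. By Lemma~\ref{lem:average} and the argument for~\eqref{eq:compress}, the compression of $V_{\rm av}$ to $F'^{\otimes N}$ belongs to $\g_{F'}$. This compression is $\frac\kappa2\body w$, where $w$ is the time average of the compression of $|x_1-x_2|^{-1}$ to $F'\otimes F'$. Write $w=w_+\oplus w_-$ according to $F'\otimes F'=\Sym^2F'\oplus\Lambda^2F'$.

Let $\mathcal O_\pm$ be the spaces of restrictions of the operators $a\otimes1+1\otimes a$, $a\in\End F'$, to these two summands. Define $\mathcal I_\pm$ by the Hilbert--Schmidt orthogonal decompositions
\[
\End(\Sym^2F')=\mathcal O_+\oplus\mathcal I_+,\qquad\End(\Lambda^2F')=\mathcal O_-\oplus\mathcal I_-.
\]
Under $\mathrm U(F')$, each $\mathcal O_\pm$ is the sum of the trivial and the adjoint representation. By Pieri's rule~\cite[Lecture 15]{FH}, $\mathcal I_+$ and $\mathcal I_-$ are irreducible, with highest weights $(2,0,\dots,0,-2)$ and $(1,1,0,\dots,0,-1,-1)$. In particular, each of them occurs only once.

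We claim that $w_\pm\notin\mathcal O_\pm$. Since $\mathcal E\otimes\mathcal E$ lies in one eigenspace, the compressions of $w$ and of $|x_1-x_2|^{-1}$ to it coincide, and they commute with rotations. Suppose this compression were of the form $a\otimes1+1\otimes a$ on $\Sym^2\mathcal E$ or on $\Lambda^2\mathcal E$. Averaging over rotations and using Schur's lemma, it would then be a scalar on that subspace. However, its eigenvalues $\varepsilon_\ell$ on total angular momentum $\ell$ are the classical term energies of two equivalent $d$ electrons~\cite[Chapter VII]{CS}. They satisfy
\[
\varepsilon_0-\varepsilon_4=\frac{90I_2+125I_4}{441},\qquad\varepsilon_1-\varepsilon_3=\frac{135I_2-75I_4}{441},
\]
where
\[
I_l=\iint\frac{\min(r,r')^l}{\max(r,r')^{l+1}}\,\varrho(r)^2\varrho(r')^2\,r^2r'^2\,\dd r\,\dd r'.
\]
Even $\ell$ occur in $\Sym^2\mathcal E$ and odd $\ell$ in $\Lambda^2\mathcal E$. Since $I_2\geq I_4>0$, both differences are positive, and the claim follows.

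The space of all $w'$ with $\body{w'}\in\g_{F'}$ is stable under $\mathrm U(F')$ and contains $w$. By the claim and multiplicity one, it contains $\mathcal I_+\oplus\mathcal I_-$.

Now let $F$ be arbitrary. Take $F'$ large enough to contain a copy of $F\otimes\mathbb C^2$. For $X,Y\in\End F$ put
\[
X'=X\otimes\mathsf n,\qquad Y'=Y\otimes\mathsf n,\qquad\mathsf n=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\]
These operators are traceless and satisfy $X'Y'=Y'X'=0$. Hence $X'\otimes Y'+Y'\otimes X'$ is orthogonal to $\mathcal O_+$ and $\mathcal O_-$, so it lies in $\mathcal I_+\oplus\mathcal I_-$. Applying~\eqref{eq:compress} with $jf=f\otimes(1,0)$ gives $\body{X\otimes Y}\in\g_F$.

\smallskip\emph{From $k$ to $k+1$, for $2\leq k<N$.} Let $F'=F\oplus\hat F$, where $u:F\to\hat F$ is unitary. For $X_1,\dots,X_{k+1}\in\End F$, the operators
\[
A=\body{X_1\otimes\dots\otimes X_{k-1}\otimes X_ku^\dag},\qquad A'=\body{u\otimes X_{k+1}}
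\]
belong to $\g_{F'}$. The operator $A$ vanishes on $F^{\otimes N}$. In $AA'$, the factor $X_ku^\dag$ must act on the particle that $A'$ has moved to $\hat F$. Therefore, on $F^{\otimes N}$,
\[
[A,A']=\body{X_1\otimes\dots\otimes X_{k+1}}+\sum_{l=1}^{k-1}\body{X_1\otimes\dots\otimes X_lX_{k+1}\otimes\dots\otimes X_k}.
\]
By~\eqref{eq:compress} and the induction hypothesis, the first term on the right belongs to $\g_F$.

\smallskip\emph{Conclusion.} For $k=N$, the operators $\body w$ are all the invariant operators on $F^{\otimes N}$. So $\cT$ contains every invariant unitary operator on $F^{\otimes N}$, for every $F$. An invariant contraction $C$ of $F^{\otimes N}$ is the compression of the invariant unitary operator
\[
\begin{pmatrix}C&(1-CC^\dag)^{1/2}\\(1-C^\dag C)^{1/2}&-C^\dag\end{pmatrix}
\]
on $F^{\otimes N}\oplus\hat F^{\otimes N}$, which we extend by the identity to $(F\oplus\hat F)^{\otimes N}$. Hence $C\in\cT$. Finally, an invariant contraction of $\hilb$ is the strong limit of its compressions to $F^{\otimes N}$ as $F$ increases to $\mathfrak h$.
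\end{proof}

\subsection{Step four: gathering the particles}

In this step $\Omega$ is of class $\mathrm C^2$, with outer unit normal $\nu$.

\begin{proposition}\label{prop:gather}
For all $\Psi_1,\dots,\Psi_m\in\hilb_\Omega$ and $\delta,\epsilon>0$, there is a motion $q$ of duration at most $\delta$ such that $\|(1-P_K)\tilde U_q\Psi_l\|<\epsilon$ for all $l$.
\end{proposition}

We may assume $\sum_l\|\Psi_l\|^2=1$. For a function $f$ on $\R^d$ write $\mathsf f=\sum_jf(x_j)$. To a motion $q$ we associate the probability measure $\mu_q$ on $\overline\Omega$ defined by
\[
\int f\,\dd\mu_q=\frac1N\sum_l\langle\tilde U_q\Psi_l,\mathsf f\,\tilde U_q\Psi_l\rangle.
\]
Let $\cM$ be the set of weak limits of sequences $\mu_{q_n}$ whose durations tend to zero. It is nonempty and compact. Since $K$ is open and
\[
\sum_l\|(1-P_K)\tilde U_q\Psi_l\|^2\leq N\mu_q(\overline\Omega\setminus K),
\]
it suffices to find $\mu\in\cM$ with $\mu(K)=1$.

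Call a real function $f\in\mathrm C^\infty(\R^d)$ \emph{admissible} if $\partial_\nu f\geq0$ on $\partial\Omega$.

\begin{lemma}\label{lem:virial}
Let $v\in L^\infty(0,1;\R^d)$. Let $f_s$, $s\in[0,1]$, be admissible functions such that $s\mapsto f_s$ is Lipschitz in $\mathrm C^2(\overline\Omega)$. Suppose that $\partial_sf_s+v(s)\cdot\nabla f_s\leq0$ on $\overline\Omega$ for almost every $s$. Then for each $\mu\in\cM$ there is $\mu'\in\cM$ with $\int f_1\,\dd\mu'\leq\int f_0\,\dd\mu$.
\end{lemma}
\begin{proof}
We first show that, for $\mu\in\cM$, $b\in\R^d$ and admissible $f$, there is $\mu'\in\cM$ with
\begin{equation}\label{eq:onestep}
\int f\,\dd\mu'\leq\int(f+b\cdot\nabla f)\,\dd\mu+\tfrac12|b|^2\sup_\Omega\|\nabla^2f\|.
\end{equation}
Move the box with velocity $-2kb$ for a time $1/2k$. By~\eqref{eq:gauge}, the solution of $(\tilde\Sigma)$ with datum $\Psi\in\dom(H_\Omega)$ has the same modulus as
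\[
\chi(t)=\e^{-\ii tH_\Omega}\e^{\ii kb\cdot\mathsf x}\Psi.
\]
Conservation of energy gives $\|\nabla\chi(t)\|^2\leq Nk^2|b|^2\|\Psi\|^2+O(k)$.

Let $g(t)=\langle\chi,\mathsf f\chi\rangle$. Then $g'=2\Im\langle\chi\nabla\mathsf f,\nabla\chi\rangle$ and $g''=2\Re\langle H_\Omega\chi,(2\nabla\mathsf f\cdot\nabla+\Delta\mathsf f)\chi\rangle$. Elliptic regularity in $\Omega$ and separation of variables give $\dom(H_\Omega)\subset\mathrm H^2(\Omega^N)$, and $|\nabla V||\chi|^2$ is integrable by Hardy's inequality. We may therefore integrate by parts, and we obtain the virial identity
\[
g''=4\int_{\Omega^N}\nabla^2\mathsf f(\nabla\overline\chi,\nabla\chi)-\int_{\Omega^N}(\Delta^2\mathsf f+2\nabla\mathsf f\cdot\nabla V)|\chi|^2-2\int_{\partial(\Omega^N)}\partial_\nu\mathsf f\,|\partial_\nu\chi|^2.
\]
The boundary integral is nonnegative because $f$ is admissible. In $\nabla\mathsf f\cdot\nabla V$, the force between particles $i$ and $j$ is multiplied by $\nabla f(x_i)-\nabla f(x_j)=O(|x_i-x_j|)$. Hence $|\nabla\mathsf f\cdot\nabla V|\leq c_fV$, and the second integral is $O(k)$ by~\eqref{eq:hardy}. Taylor's formula now gives
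\[
\limsup_{k\to\infty}g(1/2k)\leq\Bigl\langle\Psi,\sum_j(f+b\cdot\nabla f)(x_j)\Psi\Bigr\rangle+\frac N2|b|^2\sup_\Omega\|\nabla^2f\|\,\|\Psi\|^2.
\]
By density this holds for all $\Psi\in\hilb_\Omega$. If $\mu=\lim\mu_{q_n}$, append such a uniform motion to $q_n$, with $k=k_n\to\infty$ sufficiently large. Any limit point $\mu'$ of the resulting measures satisfies~\eqref{eq:onestep}.

Now put $s_j=j/n$ and $b_j=\int_{s_j}^{s_{j+1}}v\,\dd s$. The assumptions give
\[
f_{s_{j+1}}+b_j\cdot\nabla f_{s_{j+1}}\leq f_{s_j}+O(n^{-2})\quad\text{on }\overline\Omega.
\]
Applying~\eqref{eq:onestep} $n$ times, we find $\mu_n'\in\cM$ with $\int f_1\,\dd\mu_n'\leq\int f_0\,\dd\mu+O(1/n)$. We conclude by compactness.
\end{proof}

The lemma will show that probability can be transported like particles without inertia that slide along the walls. Given $v\in L^\infty(0,1;\R^d)$, a \emph{$v$-trajectory} is a Lipschitz path $y:[0,1]\to\overline\Omega$ such that, almost everywhere,
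\[
\dot y=v-\beta\nu(y),\qquad\beta\geq0,\qquad\beta=0\ \text{ if }y\in\Omega.
\]
In a bounded $\mathrm C^2$ domain there is a $v$-trajectory from every initial point of $\overline\Omega$; see~\cite{LS,ET}. A Lipschitz path in $\overline\Omega$ is tangent to the boundary at almost every time at which it lies on it. Consequently
\begin{equation}\label{eq:pyth}
|v|^2=|\dot y|^2+|v-\dot y|^2\quad\text{almost everywhere},
\end{equation}
and in particular $\beta\leq|v|$. Every Lipschitz path $y$ in $\overline\Omega$ is a $\dot y$-trajectory.

Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

\begin{lemma}\label{lem:balls}
For each $\ell>0$ there is $\Lambda\geq1$ with the following property. Let $y_1,y_2$ be $v$-trajectories for the same $v$, with $\|v\|_\infty\leq\ell$. For all $r>0$ and $\mu\in\cM$ there is $\mu'\in\cM$ such that
\[
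\mu'\bigl(B(y_1(1),\Lambda r)\cup B(y_2(1),\Lambda r)\bigr)\geq\mu\bigl(B(y_1(0),r)\cup B(y_2(0),r)\bigr).
\]
\end{lemma}
\begin{proof}
There is $c>0$ such that $\nu(y)\cdot(x-y)\leq c|x-y|^2$ for all $y\in\partial\Omega$ and $x\in\overline\Omega$. Choose $\varphi\in\mathrm C^\infty(\R^d)$ with $\partial_\nu\varphi\geq2c$ on $\partial\Omega$ and $\varphi\leq0$ on $\overline\Omega$. Following~\cite{LS}, set
\[
w_i(s,x)=\e^{\varphi(x)}|x-y_i(s)|^2.
\]
For $x\in\partial\Omega$ we have $\partial_\nu w_i=\e^\varphi\bigl(\partial_\nu\varphi\,|x-y_i|^2-2\nu(x)\cdot(y_i-x)\bigr)\geq0$. For $x\in\overline\Omega$,
\[
(\partial_s+v\cdot\nabla)w_i=(v\cdot\nabla\varphi)w_i+2\e^\varphi\beta_i\,\nu(y_i)\cdot(x-y_i)\leq\gamma w_i,
\]
where $\gamma=\ell(\sup_\Omega|\nabla\varphi|+2c)$. Hence Lemma~\ref{lem:virial} applies to
\[
f_s=\vartheta(\e^{-\gamma s}w_1/r^2)\,\vartheta(\e^{-\gamma s}w_2/r^2).
\]
We have $0\leq f_s\leq1$, and $f_0$ vanishes on the two initial balls. If $\Lambda^2=2\e^\gamma\sup_\Omega\e^{-\varphi}$, then $f_1=1$ on $\overline\Omega$ outside the two final balls.
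\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gather}]
Choose $\ell$ such that any two points of $\overline\Omega$ are joined by an $\ell$-Lipschitz path $[0,1]\to\overline\Omega$. Let $\Lambda$ be given by Lemma~\ref{lem:balls}.

\smallskip\emph{The mass of a small ball can be concentrated at a point.} Let $x_0\in\overline\Omega$ have maximal modulus. Then $2x_0\cdot(x-x_0)\leq-|x-x_0|^2$ on $\overline\Omega$. All principal curvatures of $\partial\Omega$ at $x_0$ are positive, so $\Omega$ is convex near $x_0$. Thus there is $r_0>0$ with $\nu(x)\cdot(x-x_0)\geq0$ on $\partial\Omega\cap B(x_0,2r_0)$. For any $\gamma>0$, Lemma~\ref{lem:virial} applies to
\[
v=\gamma x_0,\qquad f_s=\vartheta\bigl(\e^{\gamma s}|x-x_0|^2/r_0^2\bigr).
\]
Let $\gamma\to\infty$ and use the compactness of $\cM$. For each $\mu\in\cM$ we obtain $\mu'\in\cM$ with $\mu'(\{x_0\})\geq\mu(B(x_0,r_0))$.

Let $m_0=\max_{\mu\in\cM}\mu(\{x_0\})$, which is attained by upper semicontinuity, and let $r_1=r_0/\Lambda$. Apply Lemma~\ref{lem:balls} with $y_1=y_2$ a path from $y$ to $x_0$. Together with the previous paragraph, this gives
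\begin{equation}\label{eq:max}
\mu(B(y,r_1))\leq m_0\qquad\text{for all }\mu\in\cM,\ y\in\overline\Omega.
\end{equation}

\smallskip\emph{Pursuit.} Suppose that $m_0<1$. Take $\mu\in\cM$ with $\mu(\{x_0\})=m_0$. Put $a_0=x_0$, and choose $a_1\neq a_0$ in the support of $\mu$. Let $y_0$ be an $\ell$-Lipschitz path in $\overline\Omega$ from $a_0$ to $a_1$. Inductively, let $y_{n+1}$ be a $\dot y_n$-trajectory starting at $a_{n+1}=y_n(1)$. By~\eqref{eq:pyth}, all these paths are $\ell$-Lipschitz, and
\[
\sum_n\|\dot y_{n+1}-\dot y_n\|_{L^2(0,1)}^2\leq\ell^2.
\]
Hence $a_{n+2}-2a_{n+1}+a_n\to0$. For each fixed $k$ it follows that $a_{n+k}-a_n=k(a_{n+1}-a_n)+o(1)$. Since $\Omega$ is bounded and $k$ is arbitrary, $a_{n+1}-a_n\to0$.

Fix $n$ with $|a_{n+1}-a_n|<r_1/2$, and then $r<|a_1-a_0|$ with $\Lambda^nr<r_1/2$. The paths $y_j$ and $y_{j+1}$ are both $\dot y_j$-trajectories, and they carry the pair $(a_j,a_{j+1})$ to $(a_{j+1},a_{j+2})$. Applying Lemma~\ref{lem:balls} for $j=0,\dots,n-1$, we obtain $\mu'\in\cM$ with
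\[
\mu'(B(a_n,r_1))\geq\mu\bigl(B(a_0,r)\cup B(a_1,r)\bigr)>m_0.
\]
This contradicts~\eqref{eq:max}.

So the Dirac measure at $x_0$ belongs to $\cM$. Apply Lemma~\ref{lem:balls} to it once more, along a path from $x_0$ to $0$ and with $B(0,\Lambda r)\subset K$. We obtain $\mu\in\cM$ with $\mu(K)=1$.
\end{proof}

\subsection{Step five: from the virtual boxes to the shaken box}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:coulomb}]
In both cases $K$ is not a product. By Proposition~\ref{prop:onebody} if $N=1$, and by Proposition~\ref{prop:many} if $N\geq2$, the semigroup $\cT$ contains all invariant contractions. By Proposition~\ref{prop:shrink}, $\cS_0$ contains all invariant contractions of $\hilb_K$.

We claim that $\cS_0$ contains every invariant unitary operator $U$ on $\hilb_\Omega$. If $K=\Omega$, this has just been shown. Otherwise, fix $\Phi_1,\dots,\Phi_m\in\hilb_\Omega$ and $\delta,\epsilon>0$. Apply Proposition~\ref{prop:gather} to the $2m$ vectors $\Phi_l$ and $\overline{U\Phi_l}$, and let $J=\tilde U_q$ be the resulting propagator.

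The operator $\tilde U_q$ depends only on $\dot q$, so we may assume $q(0)=0$. Running through $q$, then through a translated loop, and then through $q$ backwards produces a loop. By Lemma~\ref{lem:stab}(c), $J^\tp\cS_0J\subset\cS_{2\delta}$. Take
\[
C=P_K\,\overline JUJ^\dag P_K\in\cS_0.
\]
Since $J^\tp\overline J=J^\dag J=1$ on $\hilb_\Omega$,
\[
\|J^\tp CJ\Phi_l-U\Phi_l\|\leq\|(1-P_K)J\Phi_l\|+\|(1-P_K)J\,\overline{U\Phi_l}\|<2\epsilon.
\]
The vectors and $\epsilon$ are arbitrary, so $U\in\cS_{2\delta}$ for every $\delta>0$. This proves the claim.

Now fix $T>0$, $q_1\in\R^d$ and an invariant unitary operator $U:\hilb_\Omega\to\hilb_{\Omega+q_1}$. Let $q^*$ be any motion from $0$ to $q_1$ of duration $T/2$. By the claim, there are loops $q^{(n)}$ of durations $t_n\to0$ such that
\[
U_{q^{(n)}}\longrightarrow\e^{\ii TH_\Omega/2}U_{q^*}^\dag U
\]
weakly. The convergence is strong because the limit is unitary. Follow $q^{(n)}$, keep the box at rest until time $T/2$, and then follow $q^*$. These motions have duration $T$, and their propagators $U_{q^*}\e^{-\ii(T/2-t_n)H_\Omega}U_{q^{(n)}}$ converge strongly to $U$.

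Finally, approximate the velocity of each of these motions in $L^1$ by functions in $\mathrm C_c^\infty((0,T);\R^d)$ with integral $q_1$, and apply Lemma~\ref{lem:stab}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $\Omega=\Omega_1\times\Omega_2$, the Hamiltonian in $(\tilde\Sigma)$ is a sum of two operators acting on the two factors of $L^2(\Omega_1)\otimes L^2(\Omega_2)$. Every $\tilde U_q$ is thus a tensor product, and it preserves the closed set of product vectors. Take $\Phi_0$ inside this set and $\Phi_1$ outside it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dipole}]
Let $q$ be a smooth loop of duration $\delta<T$ that vanishes near its endpoints. By~\eqref{eq:gauge}, the substitution $\Psi=\e^{\ii\dot q\cdot x/2}\psi$ turns $(\tilde\Sigma)$ into
\[
\ii\dot\psi=\bigl(H_\Omega+\tfrac12\ddot q\cdot x-\tfrac14|\dot q|^2\bigr)\psi.
\]
Up to a constant phase, $U_q$ is therefore the propagator on $[0,\delta]$ for $u=\ddot q/2$ and $V_0=0$. Restoring $V_0$ changes this propagator by at most $\delta\|V_0\|_\infty$ in norm. Given a unitary operator $U$, choose $\delta$ small and use Theorem~\ref{thm:main}(i) to approximate $\e^{\ii(T-\delta)(H_\Omega+V_0)}U$ by $U_q$. Then set $u=0$ on $[\delta,T]$.
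\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the position of a rigid box of class $\mathrm C^2$ suffices to approximate any unitary evolution of the particle inside it, in any time. Among bounded convex boxes, the only exceptions are the Cartesian products. In a three-dimensional $\mathrm C^2$ box, three scalar controls do the same for any number of particles with Coulomb repulsion, within the limits set by permutation symmetry.

Several questions remain open. The proofs use compactness and recurrence, so they give no estimate of the speed needed for a given accuracy and time. We expect the product criterion to hold for all bounded Lipschitz domains, but Lemmas~\ref{lem:geom} and~\ref{lem:balls} would both need substitutes.

For interacting particles we have not treated boxes with corners, and a further selection rule can occur there. For two particles with Coulomb repulsion in a rectangular box, exchanging only their first coordinates commutes with every propagator. We do not know whether permutations are the only obstruction in such a box for three or more particles.

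\end{document}
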